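# A sharp error term for the random link approximation: a polymer on random Euclidean points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a self-avoiding polymer whose monomers sit on Poisson points of $\mathbb R^d$ and whose energy is its length. Its ground state energy is the zero density limit of that of the traveling salesman problem. We prove that this energy exceeds its random link (mean field) value by the relative amount $(2\pi^2+o(1))/(d\ln d)^2$ as $d\to\infty$. The $O(1/d^2)$ accuracy proposed for link-based problems therefore cannot be improved, in general, by more than a factor of order $\ln^2 d$. The same law holds for the free energy at $T=tT_c$ for fixed $t<1$, where $T_c$ is the mean field freezing temperature. For fixed $t>1$ the error is exponentially small in $d$. Finally, in every dimension $d\ge2$, the approximation is strictly too low for all $t$ below an explicit threshold $1+1/d+O(1/d^2)$.

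PACS numbers: 75.10.Nr, 05.40.-a, 02.60.Pn

&nbsp;

Mean field theories of disordered systems are expected to become exact in high dimension, but the rate is seldom known. For problems defined on random points, the natural mean field theory treats the link lengths as independent. Boutet de Monvel and Martin [5] tested this *random link approximation* on minimum matching and drew conclusions for link-based problems in general (see also [7,12]). They argued that the relative error is at most of order $1/d^2$. They also observed that each term of the Mézard–Parisi expansion in link correlations [17] is exponentially small in $d$, and proposed that loops of unbounded size nevertheless produce power law errors. We give a link-based problem for which such an error can be proved and computed. First, its ground state energy has relative error asymptotic to $2\pi^2/(d\ln d)^2$, so the exponent 2 cannot be raised for this class of problems. Second, the approximation fails to be exact in a range of temperatures extending above the mean field freezing point by a relative amount about $1/d$. Third, at any fixed ratio $T/T_c>1$ the error is exponentially small. We make no claim about the matching constant itself.

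Let $d\ge2$, let $B_d$ be the volume of the unit ball, and let $\Pi$ be a Poisson process in $\mathbb R^d$ with intensity $\nu(dx)=dx/B_d$. A ball of radius $r$ then holds $r^d$ points on average. A *chain* is a finite sequence of distinct points, and its length $L$ is the sum of the distances between consecutive points. A *polymer* with $n$ links is a chain $\gamma=(x_0,\dots,x_n)$ with $x_0=0$ and $x_1,\dots,x_n\in\Pi$. Set

$$
Z_n(T)=\sum_\gamma e^{-L(\gamma)/T},\qquad f_n(T)=-\frac Tn\ln Z_n(T),\qquad f_n(0)=\frac1n\min_\gamma L(\gamma).
$$

We write $f_-^E(T)$ and $f_+^E(T)$ for the lower and upper limits as $n\to\infty$. Both are nonincreasing in $T\ge0$, because each $f_n$ is. Aldous and Krikun [1, Theorem 1] proved that $f_n(0)$ converges in probability to a constant, which we call $\beta^E(d)$. They also showed that it is the mean link length of the shortest tour through a prescribed fraction of the points of a large cube, in the limit where that fraction tends to zero.

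In the random link model the points become the vertices of a rooted tree. The links from each vertex to its children have lengths forming an independent Poisson process of intensity $d\,l^{d-1}dl$. Put

$$
T_c=\frac1{e\,(d!)^{1/d}},\qquad \beta=\beta^{RL}(d)=dT_c,\qquad t=\frac T{T_c},\qquad \ell=dT=t\beta .
$$

By Stirling's formula, $\beta\le1$ and $\beta\to1$. In both models the disorder average of $Z_n$ is $\langle Z_n\rangle=(d!\,T^d)^n=e^{-nf^A/T}$, where $f^A(T)=\ell(1-\ln t)$ is the annealed free energy. On the tree, $f_n(T)$ converges almost surely to the Derrida–Spohn value [9]

$$
f^{RL}(T)=\begin{cases}\beta,&T\le T_c,\\ f^A(T),&T\ge T_c.\end{cases}\tag{1}
$$

Indeed, $f_n(0)\to\max_T f^A(T)=\beta$ by Kingman's theorem [13], and $Z_n/\langle Z_n\rangle$ has a positive limit for $T>T_c$ by Biggins' theorem [4]. Monotonicity covers the remaining temperatures.

Our results compare (1) with the Euclidean model. All statements about $f^E_\pm$ hold almost surely.

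**Theorem 1.** *As $d\to\infty$, uniformly for $0\le T\le T_c/(1+2d^{-1}\ln d)$,*

$$
\frac{f^E_\pm(T)-f^{RL}(T)}{f^{RL}(T)}=\frac{2\pi^2}{d^2\ln^2d}\left(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\right).\tag{2}
$$

*In particular, $\beta^E(d)/\beta^{RL}(d)-1$ is given by the right side of (2).*

**Theorem 2.** *Let $t^*=e\,(1-2/d)^{(d-2)/2}$ for $d\ge3$, and $t^*=e$ for $d=2$, so that $t^*>1$ and $t^*=1+1/d+O(1/d^2)$. For every $d\ge2$ and $0\le T<t^*T_c$, we have $f^E_-(T)>f^{RL}(T)$. In particular, $\beta^E(d)>\beta^{RL}(d)$.*

**Theorem 3.** *For each fixed $t>1$ there is $c>0$ such that $0\le f^E_\pm(tT_c)-f^{RL}(tT_c)\le e^{-cd}$ for all large $d$.*

The only earlier estimate of $\beta^E$ that we know is the first moment comparison with branching random walk in [1, Sec. 3.3], a method which gives $\beta^E\ge\beta^{RL}$. Good upper bounds were left open there. For directed polymers on lattices, large $d$ corrections have been studied non-rigorously [8,18]. Lacoin [14] proved that quenched and annealed growth rates differ for self-avoiding walks on high dimensional percolation clusters near the threshold. The rare-region mechanism behind Theorem 2 is akin to the one Viveros [19] used for directed polymers with heavy tails.

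The form of (2) is that of the Brunet–Derrida cutoff correction [3,6]. The closest rigorous result is due to Ding, Sun and Wilson [11]. They found a relative shift $\pi^2/(2\ln^2N)$ for the supercritical minimum mean-weight cycle on a complete graph with $N$ vertices. We borrow from them, and from [10,16], the idea of removing atypically light subpaths and confining the partial sums to a strip. In Euclidean space the number of points is infinite, so the width of the strip must come from the geometry.

Heuristically, the width is found as follows. In units of $T_c$, a link length has variance $d$, so the centered energy crosses a strip of width $h$ in about $m=h^2/d$ steps. In that time the polymer can reach about $m^{d/2}$ points. Equating this number to $e^h$ gives $h\simeq\frac d2\ln d$, and then $\pi^2/(2h^2)$ is the right side of (2).

&nbsp;

We begin the proofs with some estimates for a free walk. By the Mecke formula [15], the mean of a sum over distinct points of $\Pi$ is the corresponding $\nu$-integral, with the integration points added to $\Pi$. The function

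$$
q_T(x)=\frac{e^{-|x|/T}}{d!\,T^d}=t^{-d}e^{-X},\qquad X=\frac{|x|}T-d,\tag{3}
$$

is a probability density for $\nu$. Let $P_T$ be the law of the walk from $0$ with this step density. The polymers in a measurable set $A$ contribute $e^{-nf^A/T}P_T(A)$ to $\langle Z_n\rangle$. Markov's inequality and the Borel–Cantelli lemma give $f_-^E\ge f^A$. We shall also use

$$
\nu^{\otimes j}\Big\{\sum_{i\le j}|y_i|\le L\Big\}=\frac{(d!)^jL^{dj}}{(dj)!}\le\Big(\frac L{j\beta}\Big)^{dj}.\tag{4}
$$

Let $X_i$ be the value of $X$ on the $i$th link, and let $V_i=X_1+\dots+X_i$, with $V_0=0$. Under $P_T$, the variables $X_i+d$ are independent and Gamma distributed with shape $d$, whatever $T$ is. Since $Ee^{\theta X}\le e^{d\theta^2}$ for $|\theta|\le1/2$,

$$
P_T(|V_k|>y)\le2e^{-y^2/(4Kd)}\qquad(k\le K,\ 0\le y\le Kd).\tag{5}
$$

Since $Ee^{i\omega X}=e^{-i\omega d}(1-i\omega)^{-d}$, we have, uniformly in $v\in\mathbb R$ and $0<\omega\le1/d$,

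$$
E\sin\omega(v+X)=e^{-d\omega^2/2}\sin\omega v+O(d\omega^3).\tag{6}
$$

The characteristic function of one step is $(1+T^2|\xi|^2)^{-(d+1)/2}$. Hence $x_k$ has the law of $T\sqrt{2G_k}\,\mathcal N$, where $\mathcal N$ is a standard Gaussian vector and $G_k$ is an independent Gamma variable of shape $\alpha=k(d+1)/2$. The $\nu$-density of $x_k$ is therefore at most $B_d(4\pi T^2)^{-d/2}\Gamma(\alpha-d/2)/\Gamma(\alpha)$. Using $B_d\le(2\pi e/d)^{d/2}$ and $(\ln\Gamma)'(y)\ge\ln(y-1)$, we get

$$
\sup_xq_T^{*k}(x)\le\Big(\frac e{(k-1)\ell^2}\Big)^{d/2}\qquad(k\ge2).\tag{7}
$$

In the same representation, $|x_m|/(2T\sqrt m)\le G_m/(2m)+|\mathcal N|^2/4$. The exponential of the right side has mean at most $2^{d+1/2}$. Doob's $L^2$ inequality for the submartingale $\exp(|x_i|/(4T\sqrt m))$ then gives

$$
E_T\exp\Big(\frac{\max_{i\le m}|x_i|}{2T\sqrt m}\Big)\le4\cdot2^{d+1/2}\le e^{2d}.\tag{8}
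$$

&nbsp;

We now turn to lower bounds on the free energy. The free walk regularly contains unusually short subchains. If these are too sparse in space, a polymer cannot visit them at the same rate.

**Lemma 1.** *Fix $T>0$, an integer $m\ge1$ and $0<\epsilon<1$. Choose a measurable, translation invariant family of chains with between $1$ and $m$ links, called traps. Let $\tau$ be the mean number of polymers that are traps, and assume*

$$
\tau\,(54\,t\sqrt m/\epsilon)^d<1.\tag{9}
$$

*Assume also that the $P_T$-probability that no consecutive subchain of $(x_0,\dots,x_m)$ is a trap is at most $p$, where $e^{-d}\le p\le1$. Then*

$$
f_-^E(T)\ge f^A(T)-\frac Tm\ln\big(2p^{1-\epsilon}\big).
$$

*Proof.* Cut a chain with $n$ links into $k=\lfloor n/m\rfloor$ blocks of $m$ links and a remainder. Let $D_j$ be the largest distance from the first point of block $j$ to its other points. By (8), the event $\sum_jD_j>6k\ell\sqrt m$ has $P_T$-probability at most $e^{-dk}$. The event that at most $\epsilon k$ blocks contain a trap has probability at most $(2p^{1-\epsilon})^k$. Together these events contribute at most $2e^{-nf^A/T}(2p^{1-\epsilon})^k$ to $\langle Z_n\rangle$. By Markov's inequality and Borel–Cantelli, it suffices to show that for large $k$ every polymer belongs to one of them.

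Suppose that a polymer belongs to neither. Discard its first block, and keep either the even or the odd blocks. For large $k$ this yields $J=\lceil\epsilon k/3\rceil$ pairwise disjoint traps made of points of $\Pi$. Let $y_1,\dots,y_J$ be their initial points in order, and let $y_0=0$. Going through the first points of the blocks, we find

$$
\sum_{i\le J}|y_i-y_{i-1}|\le3\sum_jD_j\le18k\ell\sqrt m .
$$

By the Mecke formula and (4), the mean number of such systems of traps is at most $[\tau(54t\sqrt m/\epsilon)^d]^J$. This is summable over $k$ by (9), so almost surely there are none for large $k$. ∎

*Proof of Theorem 2.* By monotonicity and (1), we may assume $1\le t<t^*$. There is then $u\in(0,1)$ with

$$
\ln(ut)+\frac d2\,(u-1-\ln u)<0.\tag{10}
$$

Take $u=1-2/d$ if $d\ge3$, and $u$ small if $d=2$. Let the traps be the chains with exactly $j$ links and length at most $ju\ell$. By (4), $\tau\le(ut)^{dj}$. By Cramér's theorem, $j$ given steps of the walk form a trap with probability

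$$
\rho_j=\exp[-dj(u-1-\ln u)+o(j)]\qquad(j\to\infty).
$$

Take $m=j\lceil2/\rho_j\rceil$ and $\epsilon=1/2$. Since $(1-\rho_j)^{m/j}\le e^{-2}$, we may take $p=e^{-2}$. Condition (9) holds for large $j$ by (10). As $2p^{1/2}<1$, Lemma 1 gives $f_-^E>f^A=f^{RL}$. ∎

From here on $d$ is sufficiently large.

*Proof of the lower bound in Theorem 1.* By monotonicity it suffices to treat $T=T_c/(1+s)$ with $s=2d^{-1}\ln d$. Set

$$
m=\lceil d\ln^5d\rceil,\qquad\epsilon=(\ln d)^{-5},\qquad h=d\ln\frac{54\sqrt m}\epsilon+\ln(2m)=\frac d2\ln d+O(d\ln\ln d).
$$

In this proof $X_i$ and $V_i$ are defined with $T_c$, and $P$ and $E$ refer to $P_{T_c}$. A trap is a chain with $j\le m$ links and $V_j\le-h$. By (3),

$$
\tau=\sum_{j\le m}E[e^{V_j};V_j\le-h]\le me^{-h},
$$

so (9) holds.

We first bound the probability of confinement. Let $I=(-h,d)$, and let $\sigma$ be the first time at which $V$ leaves $I$. Put $\omega=\pi/(h+3d)$ and $\psi(v)=\sin\omega(v+h+d)$. For $v\in I$ we have $\psi(v)\ge1/\ln d$, and $\psi(v+X)\ge0$ whenever $|X|\le d$. By (5) and (6),

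$$
E[\psi(v+X);\,v+X\in I]\le e^{-d\omega^2/2}\psi(v)+O(d\omega^3)\le e^{-\delta}\psi(v)\qquad(v\in I)
$$

for some $\delta=\frac12d\omega^2(1-O(1/d))$. Iterating gives

$$
P(\sigma>k)\le e^{-\delta k}\ln d\qquad(k\ge0).\tag{11}
$$

Cut a walk of $m$ steps at time $\sigma$, restart $V$ from zero, and repeat. If there is no trap, every exit from $I$ is upward. By (11), a completed piece of $k$ steps has weight

$$
E[e^{-sV_k};\,\sigma=k,\ V_k\ge d]\le d^{-2}e^{-\delta(k-1)}\ln d\le\frac{e^{-\delta k}}{2m}.
$$

The last, unfinished piece has weight $E[e^{-sV_k};\sigma>k]\le e^{sh-\delta k}\ln d$. There are at most $m^j$ choices for the durations of $j$ completed pieces. The Markov property therefore gives

$$
E[e^{-sV_m};\text{ no trap}]\le2e^{sh-\delta m}\ln d .
$$

Now $q_T=q_{T_c}e^{-\kappa-sX}$, where $\kappa=d(s-\ln(1+s))\le2d^{-1}\ln^2d$. We may thus take

$$
p=2e^{sh-(\kappa+\delta)m}\ln d.
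$$

This lies in $[e^{-d},1]$, because $sh=O(\ln^2d)$, $\kappa m=O(\ln^7d)$, and $\delta m$ is of order $\ln^3d$. Since $f^A(T)=\beta-T\kappa$, Lemma 1 gives

$$
f_-^E(T)\ge\beta+T\Big[(1-\epsilon)\delta-\epsilon\kappa-O\Big(\frac{\ln^2d}m\Big)\Big]
=\beta\Big[1+\frac{\omega^2}2\Big(1+O\Big(\frac1{\ln d}\Big)\Big)\Big].
$$

Inserting the value of $\omega$ proves the lower bound in (2). ∎

&nbsp;

We next consider upper bounds. We construct polymers of finite size by a second moment argument, and then join them together.

Fix $n$ and $r$, and put $R=4r\sqrt n$. A chain starting at $0$ is *admissible* if it lies in the open ball of radius $R$ about $0$, its consecutive points are at distance at most $r$, and all its other pairs of points are at distance more than $r$. For $1\le i\le n$, let $w_i(x_0,\dots,x_i)\in[0,1]$ be a measurable weight that vanishes unless $(x_0,\dots,x_i)$ is admissible. Put $w=w_1\cdots w_n$, and let $S=\sum_\gamma w(\gamma)$, summed over polymers with $n$ links.

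**Lemma 2.** *Let $a=\langle S\rangle>0$ and $b\ge1$. Assume the following for every $0\le i<n$ and every $(x_0,\dots,x_i)$ with $w_1\cdots w_i>0$.*

*(a) The $\nu$-integral of $w_{i+1}\cdots w_n$ over $x_{i+1},\dots,x_n$ is at most $b$.*

*(b) For $2\le k\le n-i$ and every $x_{i+k}$, the $\nu$-integral of $w_{i+1}\cdots w_{i+k}$ over $x_{i+1},\dots,x_{i+k-1}$ is at most $\frac12(n+1)^{-3}$.*

*Then $S\ge a/2$ with probability at least $a/(8(n+1)b)$.*

*Proof.* By the Mecke formula, $\langle S^2\rangle=\int w(\gamma)\,\langle S(\Pi\cup\gamma)\rangle\,d\nu^{\otimes n}$. Fix an admissible $\gamma$, and consider an admissible polymer $\gamma'$ in $\Pi\cup\gamma$. It consists of maximal runs of points of $\gamma$, bridges through $\Pi$ between successive runs, and a possibly empty tail in $\Pi$. The first run starts at $0$, and each bridge has at least two links.

Links of $\gamma'$ have length at most $r$. Each run therefore follows $\gamma$, forward or backward, and is determined by its two ends. With $g$ bridges, there are at most $(n+1)^{1+3g}$ choices for the runs and for the numbers of links in the bridges.

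For each choice, apply the Mecke formula to the points of $\Pi$ and integrate from the end of $\gamma'$ backward. The tail contributes at most $b$, each link in a run at most $1$, and each bridge at most $\frac12(n+1)^{-3}$. Summing over $g$ gives $\langle S^2\rangle\le2(n+1)ab$. The Paley–Zygmund inequality finishes the proof. ∎

The next lemma is a quantitative form of the concatenation used in [1].

**Lemma 3.** *Let $T\ge0$. Suppose that, with probability at least $p>0$, the quantity $f_n(T)$ computed from the polymers inside the open ball of radius $R$ is at most $f$. Then*

$$
f_+^E(T)\le f+12\sqrt d\,R\,p^{-1/d}/n .
$$

*Proof.* Let $M=\lceil p^{-1/d}\rceil$. Tile $[0,\infty)\times[0,2RM]^{d-1}$ by large cubes of side $2RM$, and divide each into $M^d$ small cubes of side $2R$. Call a small cube good if the assumed event occurs with its center as origin. The large cubes independently contain a good small cube with probability at least $1-1/e>1/2$. Select one in each large cube where this is possible. Almost surely, for large $J$, the first $J$ selected cubes lie in the first $2J$ large cubes.

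Choose a polymer in the ball of each of these $J$ cubes, delete the centers, and concatenate the pieces starting from $0$. Different choices give different polymers with $Jn$ links. By the triangle inequality, the added length is at most

$$
J(4RM+2\sqrt d\,RM+R)\le6\sqrt d\,RMJ.
$$

Since $M\le2p^{-1/d}$, this proves the bound along multiples of $n$. For other sizes, begin by visiting fewer than $n$ fixed points of $\Pi$ with negative first coordinate. The extra length is bounded independently of $J$. ∎

Two geometric facts will be used to check the hypotheses. First, two balls of radius $r$ whose centers are more than $r$ apart intersect inside a ball of radius $\sqrt3\,r/2$. Thus

$$
\nu(\text{intersection})\le r^d(3/4)^{d/2}.\tag{12}
$$

Second, let $\eta\le1/100$, $r=(1+\eta)\ell$ and $n\le e^{d/50}$. Prescribe $n$ link lengths in $[(1-\eta)\ell,(1+\eta)\ell]$, and give the links independent uniform directions. Then

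$$
\mathrm{Prob}(\text{the chain is admissible})\ge3/4.\tag{13}
$$

To see this, let $x_j$ be the first point within distance $r$ of some $x_i$ with $i\le j-2$. Both are at distance at least $(1-\eta)\ell$ from $x_{j-1}$. The angle they subtend there has cosine at least $1-r^2/(2(1-\eta)^2\ell^2)\ge0.4$. A spherical cap $\{\cos\ge z\}$ has measure at most $e^{-dz^2/2}$ for $0\le z<1$ [2], so such a pair exists with probability at most $n^2e^{-0.08d}=o(1)$. By Doob's inequality, the chain leaves the ball with probability at most $nr^2/R^2=1/16$. This proves (13).

*Proof of Theorem 3.* The lower bound is $f_-^E\ge f^A$. For the upper bound take

$$
\eta=\min(1/100,\ln t),\qquad r=(1+\eta)\ell,\qquad n=\lfloor e^{\eta^2d/8}\rfloor.
$$

Let $w_i=q_T(x_i-x_{i-1})$ if $|X_i|\le\eta d$ and $(x_0,\dots,x_i)$ is admissible, and let $w_i=0$ otherwise. By (3), $w_i\le t^{-d}e^{\eta d}\le1$. By (5) and (13), $a\ge1/2$. Condition (a) holds with $b=1$.

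For (b), integrate first over $x_{i+k-1}$. Its two neighbors are more than $r$ apart, so (12) bounds this integral of the last two weights by

$$
t^{-d}e^{\eta d}r^d(3/4)^{d/2}\le e^{2\eta d}(3/4)^{d/2}\le e^{-d/10}\le\tfrac12(n+1)^{-3}.
$$

The remaining integrations contribute at most $1$. By Lemma 2, with probability at least $1/(16(n+1))$, the admissible polymers have partition function at least $\frac14e^{-nf^A/T}$. Lemma 3 gives

$$
f_+^E(T)\le f^A(T)+\frac{T\ln4}n+96\,r\sqrt{d/n},
$$

and the last two terms are exponentially small. ∎

At low temperature the weights must also keep the energy in a strip. Condition (b) determines how wide that strip can be.

*Proof of the upper bound in Theorem 1.* By monotonicity it suffices to bound $f_+^E(0)$. We now take

$$
h=\frac d2\ln d-d,\qquad\omega=\frac\pi h,\qquad\psi(v)=\mathbf 1_{[0,h]}(v)\sin\omega v,\qquad\phi(v)=E\psi(v+X),
$$

where $X+d$ is Gamma distributed with shape $d$. By the central limit theorem, the probabilities that $X$ falls in $[\sqrt d,2\sqrt d]$ and in $[-2\sqrt d,-\sqrt d]$ are bounded below. Hence $\phi\ge c_0\,\omega\sqrt d$ on $[0,h]$, with $c_0>0$ an absolute constant.

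For $v\in[0,h]$ and $|X|\le d$ we have $\psi(v+X)\ge\sin\omega(v+X)$. So (5) and (6) give $\phi\ge e^{-d\omega^2/2}\psi-O(d\omega^3)$. Combining the two lower bounds on $\phi$, we obtain on $[0,h]$

$$
\frac1d\le\phi\le1,\qquad\psi\le e^\delta\phi,\qquad\text{for some }\ \delta=\tfrac12d\omega^2\big(1+O(d^{-1/2})\big).\tag{14}
$$

Define $X_i$ and $V_i$ with the auxiliary temperature $T=T_ce^{\delta/d}$. Then $\ell=\beta e^{\delta/d}\to1$ and $q_T=e^{-\delta-X}$. Let $Q$ be the law of the walk whose $i$th step has conditional density

$$
q_T(x_i-x_{i-1})\,\psi(V_i)/\phi(V_{i-1}).
$$

Under $Q$, the process $V$ stays in $[0,h]$. Given the lengths, the directions of the links are independent and uniform. By (14), given the past, the density of the next $k\le d$ steps satisfies

$$
Q(x_{i+1},\dots,x_{i+k}\mid x_0,\dots,x_i)\le2d\prod_{j=i+1}^{i+k}q_T(x_j-x_{j-1}).\tag{15}
$$

Indeed, the product of the ratios $\psi(V_j)/\phi(V_{j-1})$ is at most $e^{\delta k}\phi(V_{i+k})/\phi(V_i)$, and $\delta d\to0$.

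Take $n=d^8$, $\eta=d^{-1/3}$ and $r=(1+\eta)\ell$. Call a chain *regular* if it is admissible, all its $V_j$ lie in $[0,h]$, and

$$
|X_j|\le\eta d\ \text{ for all }j,\qquad V_j-V_{j'}\le\frac d{16}\ln d\ \text{ whenever }0<j-j'\le d .\tag{16}
$$

By (5) and (15), the conditions (16) fail within $n$ steps with $Q$-probability at most

$$
4nd\,e^{-d^{1/3}/4}+4nd^2e^{-(\ln d)^2/1024}=o(1).
$$

By (13), the chain is therefore regular with $Q$-probability at least $1/2$.

Set $w_i=e^{-\delta}\psi(V_i)/\phi(V_i)$ if $(x_0,\dots,x_i)$ is regular, and $w_i=0$ otherwise. Then $w_i\le1$ by (14). On regular chains the product telescopes to

$$
w_{i+1}\cdots w_{i+k}=e^{V_{i+k}-V_i}\,\frac{\phi(V_i)}{\phi(V_{i+k})}\;Q(x_{i+1},\dots,x_{i+k}\mid x_0,\dots,x_i).\tag{17}
$$

It follows that $a\ge1/(2d)$, and that (a) holds with $b=de^h$.

We check (b) in three ranges of $k$. For $2\le k\le d^{1/4}$, bound the weights by $1$. The last free point lies in the set estimated in (12), and each other free point lies in a ball of radius $r\le\exp(2d^{-1/3})$. The integral is at most

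$$
r^{(k-1)d}(3/4)^{d/2}\le\exp(2d^{11/12})\,(3/4)^{d/2}.
$$

For $d^{1/4}<k\le d$, insert (14), (15) and (16) into (17). By (7), the integral is at most

$$
2d^2\Big(\frac{e\,d^{1/8}}{(k-1)\ell^2}\Big)^{d/2}.
$$

For $k>d$, use $V_{i+k}-V_i\le h$ in (17). Apply (15) and (7) to the last $d$ steps, and integrate the earlier steps under $Q$. The integral is at most

$$
2d^2e^h\Big(\frac e{(d-1)\ell^2}\Big)^{d/2}=2d^2\Big(\frac d{e(d-1)\ell^2}\Big)^{d/2}.
$$

For large $d$, all three bounds are below $e^{-d/10}\le\frac12(n+1)^{-3}$.

By Lemma 2, a regular polymer with $n$ links exists with probability at least $p=e^{-h}/(16d^2(n+1))$. Here $p^{-1/d}\le\sqrt d$. The length of such a polymer is $T(nd+V_n)\le n\ell+Th$. Lemma 3, applied at zero temperature, gives

$$
f_+^E(0)\le\ell+\frac{Th}n+\frac{48\,rd}{\sqrt n}=\beta e^{\delta/d}+O(d^{-3})
=\beta\Big[1+\frac{2\pi^2}{d^2\ln^2d}\Big(1+O\Big(\frac1{\ln d}\Big)\Big)\Big].
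$$

This proves (2). Finally, convergence in probability implies $f_-^E(0)\le\beta^E\le f_+^E(0)$ almost surely, which gives the statements about $\beta^E$ in Theorems 1 and 2. ∎

&nbsp;

In summary, the polymer on random points displays both behaviors envisaged in [5]. At a fixed ratio $T/T_c>1$, the random link approximation is exponentially accurate. At a fixed ratio $T/T_c<1$, including the ground state, its relative error is asymptotic to $2\pi^2/(d\ln d)^2$. No bound $O(d^{-2-\varepsilon})$ with $\varepsilon>0$ can therefore hold for all link-based problems, and $\beta^E/\beta^{RL}$ has no asymptotic expansion to all orders in powers of $1/d$. In this example the two regimes are separated by freezing; the large error occurs although the polymer is not required to visit a positive fraction of the points. We have not tried to make Theorems 1 and 3 effective in small dimensions. Theorem 2 is one-sided, and it remains open whether the approximation becomes exact at a finite temperature and, if so, whether that temperature is $T_c(1+(1+o(1))/d)$.

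&nbsp;
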